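# Integer Programs with Positive Right-hand Sides: Shortest Vectors and a Near-linear NP-hardness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimising a non-negative linear cost over the solutions in $\mathbb N^n$ of $A\mathbf x\ge\mathbf b$, where $\mathbf b$ is positive and $A$ is an arbitrary integer matrix encoded in binary. We show that approximating this problem is equivalent, up to a factor polynomial in $n$ in the ratio, to approximating the shortest vector of a lattice of rank $n$. In particular, the ratio $2^{O(n\log\log n/\log n)}$ is attainable in polynomial time, however large the coefficients are. For every $\varepsilon>0$, the ratio $n^{1-\varepsilon}$ is **NP**-hard to attain, whereas a ratio $n\log^{O(1)}n$ is not **NP**-hard unless **NP** = **coNP**. The lower bounds hold already for a single cycle of monotone two-variable inequalities.

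## 1 Introduction

Our subject is the integer program

$$\begin{array}{ll}\text{Minimise}&\mathbf c^T\mathbf x\\ \text{subject to}&A\mathbf x\ge\mathbf b,\\ &\mathbf x\in\mathbb N^n,\end{array}\tag{IP}$$

where $A\in\mathbb Z^{m\times n}$ may have entries of both signs, $\mathbf b$ consists of positive integers, and $\mathbf c$ is non-negative and, after scaling, integral. All numbers are written in binary. Clearing denominators turns a rational solution into an integral one, so linear programming decides feasibility. We therefore consider only feasible instances, and write $\mathrm{Opt}$ for the optimal value.

Jonsson and Thapper [11] proved that (IP) can be approximated within the maximum absolute row sum $\|A\|_\infty$. This ratio may be exponential in the input size, and they asked whether the number of non-zero entries per row could replace it. As test cases they proposed programs with two variables per inequality, in particular those with only *monotone* inequalities $ax-a'y\ge b$, where $a,a'>0$. Behind these questions lies a general one: how well can (IP) be approximated when the coefficients are unrestricted? The LP-relaxation gives no answer, since its integrality gap is unbounded even for $n=1$.

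We show that (IP) is a lattice problem. Let $\lambda_1(\Lambda)$ be the least Euclidean length of a non-zero vector in a lattice $\Lambda$. The problem $\gamma$-SVP asks, given a rational basis of a lattice $\Lambda$ of rank $n$, for a non-zero lattice vector of length at most $\gamma(n)\lambda_1(\Lambda)$. Call an instance of (IP) *cyclic* if $n\ge2$ and it has the form

$$\text{minimise } x_n\quad\text{subject to}\quad a_ix_i-a_i'x_{i-1}\ge1\quad(1\le i\le n),$$

where $a_i,a_i'$ are positive integers and $x_0$ stands for $x_n$. Such a program has two non-zero entries in every row and every column.

An algorithm for $\gamma$-SVP approximates all of (IP) within $O(n^{3/2}\gamma)$ (Proposition 1). Conversely, an $\alpha$-approximation for cyclic programs solves $O(n\alpha)$-SVP (Proposition 3). We also locate, up to a factor $n^{o(1)}$, the ratio at which **NP**-hardness ends. Cyclic programs are **NP**-hard to approximate within $n^{1-\varepsilon}$ (Proposition 4), while approximating arbitrary instances within $n\log^{O(1)}n$ is not **NP**-hard unless **NP** = **coNP** (Proposition 2). In particular, unless **P** = **NP**, no ratio depending only on the number of non-zero entries per row and column is attainable, and monotone programs are not solvable in polynomial time.

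### 1.1 Previous work

For non-negative $A$, the number of non-zero entries per row is an attainable ratio [20]. With two variables per inequality and bounded variables, Hochbaum et al. [10] obtain the ratio 2 in pseudo-polynomial time. For arbitrary right-hand sides, even feasibility of monotone systems is **NP**-complete, by Lagarias's work on simultaneous Diophantine approximation [12]. Eisenbrand and Rothvoß [5] show that the least multiplier bringing a rational vector within a given distance of $\mathbb Z^n$ is **NP**-hard to approximate within $2^n$. The feasible set of that problem is not closed under scaling, and our upper bounds show that this makes an essential difference.

Those upper bounds use the tools of Lenstra's algorithm [14]. The new point is that positive right-hand sides remove all branching, at a bounded cost in the objective. Certificates built from dual vectors go back to Lagarias, Lenstra and Schnorr [13]. Dadush, Eisenbrand and Rothvoss [3] use time $2^{O(n)}$ to find a point with denominator $O(n)$ in a convex body that contains an integer point. Our reduction to cycles is related to other approximations of general lattices by special ones [15, 19], and its first step is a perturbation used by Sloane, Vaishampayan and Costa [24].

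Dinur [4] proved hardness within $n^{c/\log\log n}$ for shortest vectors in the maximum norm. Polynomial factors for lattice problems are recent [17], and the preprint [25] addresses the optimal factor for Euclidean shortest vectors, as well as the minimum distance of codes. From [17] we borrow the idea of excluding light solutions through power sums and Hankel matrices over a function field. We combine it with the encoding of Parvaresh and Vardy [18], in the parameter range of Guruswami, Umans and Vadhan [9], and with the conjugacy relations of BCH syndromes [2]. Our reduction is given in full and uses neither the results of [17, 25] nor the PCP theorem. We claim no priority for what it implies about codes.

## 2 Arbitrary matrices

In this section we only use that $\mathbf b$ is non-negative and non-zero. Unmarked norms are Euclidean. Let $\gamma$ be a non-decreasing function with positive integer values, computable in time polynomial in $n$. Our first goal is the following.

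**Proposition 1.** *Given an oracle for $\gamma$-SVP, (IP) can be approximated within $O(n^{3/2}\gamma(n))$ in polynomial time.*

One can compute an integer $R\ge1$ of polynomial bit length such that some optimal solution has all entries at most $R$ [23, Section 17.1]. For integers $s\ge1$ and $t\ge0$, let

$$P(s,t)=\{\mathbf x\in\mathbb R^n\mid A\mathbf x\ge\mathbf b,\ \ \mathbf 0\le\mathbf x\le sR\cdot\mathbf 1,\ \ \mathbf c^T\mathbf x\le st\}.$$

Then $\mathrm{Opt}\le t$ if and only if $P(1,t)$ contains an integer point. The assumption on $\mathbf b$ gives $\mathbf 0\notin P(s,t)$ and

$$\mathbf x\in P(1,t)\ \Longrightarrow\ \mathbf x,\ s\mathbf x\in P(s,t).\tag{1}$$

We need two standard facts. First, for a rational positive definite matrix $Q$, we can compute a rational square matrix $C$ such that

$$\sqrt{\mathbf x^TQ\mathbf x}\le\|C\mathbf x\|\le2\sqrt{\mathbf x^TQ\mathbf x}\quad\text{for all }\mathbf x.\tag{2}$$

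To do so, diagonalise the form over $\mathbb Q$ and round the diagonal up to powers of 4. Second, for a full-dimensional polytope in $\mathbb R^d$ given by rational inequalities, one can compute in polynomial time an inscribed ellipsoid whose dilation by $d+1$ about its centre contains the polytope [7], [8, Section 4.6]. Together, these facts give a rational linear change of coordinates after which the polytope lies between concentric balls of radii $1$ and $4d$.

**Lemma 1.** *Let $\Lambda\subseteq\mathbb Q^d$ be a lattice of rank $d$ and let $\mathbf p\in\mathbb Q^d$. In polynomial time, with an oracle for $\gamma$-SVP, we can find either*

*(a) a point of $\Lambda$ at distance at most $1$ from $\mathbf p$, or*

*(b) fewer than $d$ vectors of $\Lambda$, each of length at most $2$, whose linear span contains every vector of $\Lambda$ of length at most $2/(\gamma(d)\sqrt d)$.*

*Proof.* We construct $\mathbf v_1,\mathbf v_2,\ldots\in\Lambda$ so that each initial segment is a basis for the lattice points in its span. At step $i$, let $\Lambda_i$ be the projection of $\Lambda$ orthogonally to $\mathbf v_1,\ldots,\mathbf v_{i-1}$. The oracle gives a non-zero $\mathbf v_i^*\in\Lambda_i$ with $\|\mathbf v_i^*\|\le\gamma(d)\lambda_1(\Lambda_i)$, and we may take it to be primitive.

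If $\|\mathbf v_i^*\|>2/\sqrt d$, then every vector of $\Lambda$ of length at most $2/(\gamma(d)\sqrt d)$ projects to zero. We return $\mathbf v_1,\ldots,\mathbf v_{i-1}$ as in (b). Otherwise, we lift $\mathbf v_i^*$ to a lattice vector $\mathbf v_i=\mathbf v_i^*+\sum_{j<i}\beta_j\mathbf v_j^*$ with all $|\beta_j|\le1/2$. Then $\|\mathbf v_i\|^2\le4i/d\le4$.

If all $d$ steps are completed, we have a basis of $\Lambda$. Nearest plane rounding [1] then finds a lattice point whose squared distance from $\mathbf p$ is at most $\frac14\sum_i\|\mathbf v_i^*\|^2\le1$. The $\mathbf v_i$ are short vectors of the input lattice, so all numbers have polynomial size. □

*Proof (Proposition 1).* Let $M=1+\lceil4n^{3/2}\rceil\gamma(n)$. We describe a procedure which finds an integer point of $P(M,t)$ whenever $\mathrm{Opt}\le t$. For the analysis, fix an integer point $\mathbf x^*\in P(1,t)$. The procedure maintains a linear subspace $V$ containing $\mathbf x^*$, starting with $V=\mathbb R^n$.

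Let $K=P(M,t)\cap V$. By (1), $K$ contains the distinct points $\mathbf x^*$ and $M\mathbf x^*$. Its affine hull $U$ is therefore a *linear* subspace, of some dimension $d\ge1$. Compute $U$, a basis of $U\cap\mathbb Z^n$, and a rational linear bijection $\varphi:U\to\mathbb R^d$ such that $\varphi(K)$ lies between the balls of radii $1$ and $4d$ about a point $\mathbf p$. Apply Lemma 1 to $\varphi(U\cap\mathbb Z^n)$ and $\mathbf p$.

In case (a), we obtain an integer point of $K$ and stop. In case (b), note that $(M-1)\|\varphi(\mathbf x^*)\|\le8d$, and hence

$$\|\varphi(\mathbf x^*)\|\le\frac{2}{\gamma(d)\sqrt d}.$$

The preimages of the returned vectors thus span a subspace of smaller dimension which still contains $\mathbf x^*$. We take it as the new $V$ and repeat.

There are at most $n$ rounds. Each returned vector has length at most 2, so its preimage is a difference of two points of $K$. Hence $V$ is always spanned by integer vectors with entries bounded by $MR$, and the total time is polynomial. If $\mathrm{Opt}>t$, we may find that $K$ is empty or that $\mathbf 0\notin U$, and then we give up.

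Run the procedure for $t=0,1,2,4,\ldots$ until it succeeds. At that point $t\le2\,\mathrm{Opt}$, so the solution found costs at most $2M\cdot\mathrm{Opt}$. □

Block reduction [6], with the algorithm of [16] on blocks of logarithmic size, solves $\gamma$-SVP in deterministic polynomial time for $\gamma=2^{O(n\log\log n/\log n)}$.

**Corollary 1.** *(IP) can be approximated within $2^{O(n\log\log n/\log n)}$ in deterministic polynomial time.*

### 2.1 Certificates

We use the flatness theorem of Reis and Rothvoss [21], which provides an integer $F(n)=n\log^{O(1)}n$ with the following property. Let $\Lambda$ be a lattice of full rank in a Euclidean space of dimension at most $n$, and let $K$ be a convex body disjoint from $\Lambda$. Then some non-zero vector $\mathbf w$ of the dual lattice $\Lambda^*$ satisfies $|\mathbf w\cdot(\mathbf x-\mathbf y)|\le F(n)$ for all $\mathbf x,\mathbf y\in K$.

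**Proposition 2.** *Let $M=F(n)+2$ and $t\in\mathbb N$. Whenever $\mathrm{Opt}>Mt$, there is a certificate of polynomial size, checkable in polynomial time, that $\mathrm{Opt}>t$. Consequently, unless* **NP** = **coNP**, *approximating (IP) within $M$ is not* **NP**-*hard, even under Turing reductions.*

*Proof.* The certificate is a list of rational vectors $\mathbf w_1,\ldots,\mathbf w_l$. Let $V_i$ be the orthogonal complement of the first $i$ of them, and let $\Lambda_i=V_i\cap\mathbb Z^n$. The verifier checks that

1. each $\mathbf w_i$ has integer inner products with a basis of $\Lambda_{i-1}$;
2. $|\mathbf w_i\cdot\mathbf x|<1$ on $P(1,t)\cap V_{i-1}$, for each $i$;
3. $P(1,t)\cap V_l$ is empty.

The last two checks are linear programs. By the first two, an integer point of $P(1,t)$ lying in $V_{i-1}$ also lies in $V_i$. An accepted list therefore proves that $\mathrm{Opt}>t$.

Now assume that $\mathrm{Opt}>Mt$. Obtain $P^+$ from $P(M,t)$ by relaxing every defining inequality by $1/2$. The data are integral, so $P^+$ has no integer point. If $\kappa\ge1$ bounds the lengths of the coefficient vectors, then $P^+$ contains the ball of radius $1/(2\kappa)$ about each point of $P(M,t)$.

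Suppose that $\mathbf w_1,\ldots,\mathbf w_{i-1}$ have been chosen and that $P(1,t)$ meets $V_{i-1}$. Then $V_{i-1}\ne\{\mathbf 0\}$, and $P^+\cap V_{i-1}$ is a convex body in $V_{i-1}$ disjoint from $\Lambda_{i-1}$. Let $\mathbf w_i\in\Lambda_{i-1}^*$ be a primitive vector given by the flatness theorem. For $\mathbf x\in P(1,t)\cap V_{i-1}$, property (1) yields $(M-1)|\mathbf w_i\cdot\mathbf x|\le F(n)$, so the second check is passed. The dimension drops at each step, and the third check is passed after at most $n$ steps.

It remains to bound the size. The ball inside $P^+$ shows that $\|\mathbf w_i\|\le\kappa F(n)$. Since $\det\Lambda_i=\|\mathbf w_i\|\det\Lambda_{i-1}$, all these determinants are at most $(\kappa F(n))^n$. Moreover, $(\det\Lambda_{i-1})^2\,\mathbf w_i$ is integral, by Cramer's rule for the Gram matrix. Thus each $\mathbf w_i$ has polynomial size.

For the last claim, a nondeterministic machine can guess a solution, of value $v$ say, and, if $v>0$, a certificate for $t=\lceil v/M\rceil-1$. Every verified guess is an $M$-approximate solution, and an optimal solution can always be verified in this way. The machine can therefore simulate any Turing reduction from satisfiability, answering repeated queries consistently. This would put satisfiability in **coNP**. □

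## 3 Two variables per inequality

We now show that cyclic programs capture the whole problem, up to a polynomial factor in the ratio.

**Proposition 3.** *Given an oracle that approximates cyclic programs with $n$ variables within $\alpha(n)$, the problem $O(n\alpha(n))$-SVP can be solved in polynomial time.*

For a lattice $L\subseteq\mathbb Z^n$ of rank $n$, define

$$\sigma(L)=\min\{\|\mathbf y\|_1\mid\mathbf y\in L,\ \mathbf y\ge\mathbf 0,\ \mathbf y\ne\mathbf 0\}.$$

Since $L$ contains $(\det L)\mathbb Z^n$, we have $\sigma(L)\le\det L$. The next lemma expresses $\sigma(L)$ by a cyclic program without increasing the dimension.

**Lemma 2.** *Given a basis of $L$, with $n\ge2$, we can compute in polynomial time a cyclic program with $n$ variables and a rational $\tau>0$ such that*

*(a) the program is feasible and $\tau\cdot\mathrm{Opt}\le2\sigma(L)$;*

*(b) from any feasible $\mathbf x$, we can compute $\mathbf y\in L$ with $\sigma(L)\le\|\mathbf y\|_1\le2\tau x_n$.*

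*Proof.* Let $\Delta=\det L$, $\eta=1/(4n\Delta)$ and $H_0=I+\eta\mathbf 1\mathbf 1^T$. We shall find a matrix $H$ close to $H_0$ that maps a basis of $L$ to the columns of a cyclic program. Put $\mathbf d_i=\mathbf e_i-\mathbf e_{i+1}$ for $1\le i<n$, and $\mathbf g=H_0^{-1}\mathbf e_n$. Note that $H_0\mathbf d_i=\mathbf d_i$, so the matrix $B$ with columns $\mathbf d_1,\ldots,\mathbf d_{n-1},\mathbf g$ is invertible.

The vectors $\Delta\mathbf d_i$ lie in $L$. Using the Hermite normal form, compute a basis $\mathbf u_0,\ldots,\mathbf u_{n-1}$ of $L$ such that $\Delta\mathbf d_i$ is an integer combination of $\mathbf u_0,\ldots,\mathbf u_{i-1}$. For a large integer $s$, let

$$\mathbf v_i=s\Delta\mathbf d_i+\mathbf u_i\qquad(1\le i<n).$$

Then $\mathbf u_0,\mathbf v_1,\ldots,\mathbf v_{n-1}$ is a basis of $L$, since the transformation is unitriangular. For large $s$, the vectors $\mathbf v_1,\ldots,\mathbf v_{n-1},\mathbf g$ are linearly independent. Write $\pm\mathbf u_0=\tau\mathbf g+\sum_{i<n}\beta_i\mathbf v_i$, choosing the sign so that $\tau>0$. For a large integer $s'>\max_i|\beta_i|$, let

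$$\mathbf v_n=\pm\mathbf u_0-s'\sum_{i<n}\mathbf v_i=\tau\mathbf g-\sum_{i<n}(s'-\beta_i)\mathbf v_i.$$

Then $\mathbf v_1,\ldots,\mathbf v_n$ is again a basis of $L$. Define positive rationals

$$\ell_0=ss'\Delta,\qquad \ell_i=\frac{\ell_0}{s'-\beta_i}\quad(1\le i<n),\qquad \ell_n=\ell_0+\tau,$$

and define $H$ by $H\mathbf g=\mathbf e_n$ and $H\mathbf v_i=\ell_i\mathbf d_i$ for $i<n$. It follows that $H\mathbf v_n=\ell_n\mathbf e_n-\ell_0\mathbf e_1$. Hence, for $\mathbf y=\sum_{i=1}^nx_i\mathbf v_i$,

$$(H\mathbf y)_i=\ell_ix_i-\ell_{i-1}x_{i-1}\quad(1\le i\le n),\qquad\mathbf 1^TH\mathbf y=\tau x_n,\tag{3}$$

where $x_0$ stands for $x_n$.

We have $H=H_0B\tilde B^{-1}$, where $\tilde B$ is obtained from $B$ by replacing each $\mathbf d_i$ with

$$\frac{\mathbf v_i}{\ell_i}=\Bigl(1-\frac{\beta_i}{s'}\Bigr)\Bigl(\mathbf d_i+\frac{\mathbf u_i}{s\Delta}\Bigr).$$

The matrix $B^{-1}$ has polynomial size, and the $\beta_i$ do not depend on $s'$. We can therefore choose first $s$ and then $s'$, both of polynomial bit length, so that all entries of $H-H_0$ have absolute value below $\eta$. All entries of $H-I$ then lie strictly between $0$ and $2\eta$. In particular,

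$$\|H\mathbf y-\mathbf y\|_1\le\|\mathbf y\|_1/(2\Delta).\tag{4}$$

The cyclic program is obtained by clearing denominators in the inequalities $\ell_ix_i-\ell_{i-1}x_{i-1}>0$ and replacing "$>0$" with "$\ge1$". By (3), these inequalities force $x_n>0$, and then in turn $x_1,\ldots,x_{n-1}>0$. So $\mathbf x\in\mathbb Z^n$ is feasible exactly when $H\mathbf y>\mathbf 0$. In that case $\tau x_n=\|H\mathbf y\|_1$, which by (4) is within a factor 2 of $\|\mathbf y\|_1$.

All entries of $H$ are positive, so every non-zero $\mathbf y\ge\mathbf 0$ in $L$ gives a feasible $\mathbf x$. This proves (a). For (b), let $\mathbf x$ be feasible, so that $\mathbf y\ne\mathbf 0$. If $\|\mathbf y\|_1>\Delta$, then $\|\mathbf y\|_1>\sigma(L)$. Otherwise, (4) shows that all entries of $\mathbf y$ exceed $-1/2$. By integrality $\mathbf y\ge\mathbf 0$, and again $\|\mathbf y\|_1\ge\sigma(L)$. □

*Proof (Proposition 3).* The case $n=1$ is trivial. By (2), applied to the Gram matrix, we may assume at the cost of a factor 2 that the input is a lattice $\Lambda\subseteq\mathbb Z^n$ of rank $n\ge2$. For each $i$, define a linear map $\mathbf y=T_i\mathbf v$ by

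$$y_j=v_j+v_i\quad(j\ne i),\qquad y_i=(n-1)v_i-\sum_{j\ne i}v_j.$$

The entries of $\mathbf y$ sum to $2(n-1)v_i$. Hence $\|\mathbf v\|_1\le\|\mathbf y\|_1+n|v_i|\le2\|\mathbf y\|_1$, and $T_i$ is invertible.

Let $\mathbf v$ be a shortest non-zero vector of $\Lambda$, with its sign and the index $i$ chosen so that $v_i=\|\mathbf v\|_\infty$. Then $T_i\mathbf v\ge\mathbf 0$, so $\sigma(T_i\Lambda)\le2n\lambda_1(\Lambda)$. Lemma 2 and the oracle give a non-zero $\mathbf y\in T_i\Lambda$ with $\|\mathbf y\|_1\le8n\alpha\lambda_1(\Lambda)$. Thus $T_i^{-1}\mathbf y$ has length at most $16n\alpha\lambda_1(\Lambda)$. We try every $i$ and return the shortest vector found. □

### 3.1 Lower bounds

We finish by matching the exponent in Proposition 2.

**Proposition 4.** *For every $\varepsilon>0$, it is* **NP**-*hard to approximate cyclic programs with $n$ variables within $n^{1-\varepsilon}$.*

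The reduction is deterministic and starts from One-in-three SAT without negations, which is **NP**-complete [22]. An instance consists of three-element sets $C\subseteq\{1,\ldots,N\}$, called clauses. It is satisfiable if some $\boldsymbol\xi\in\{0,1\}^N$ has $\sum_{i\in C}\xi_i=1$ for every clause. Fix a large constant integer $r$ and put

$$h=N^r,\qquad T=h^r,\qquad D=2rhN.$$

Let $q$ be a prime with $D<q\le2^rD$. Construct a field $\mathbb K=\mathbb F_q(\theta)$ of degree $N$ over $\mathbb F_q$. This takes deterministic time polynomial in $q$ and $N$ [26].

An assignment will be represented by a single element of $\mathbb K$, and the unknowns will stand for its powers. Writing exponents in base $h$ lets us check $T$ powers using polynomials of degree only $D$. For $\boldsymbol\nu=(\nu_0,\ldots,\nu_{r-1})$ and $\mathbf s\in\mathbb F_q^r$, write $\langle\boldsymbol\nu\rangle=\sum_l\nu_lh^l$ and $\mathbf s^{\boldsymbol\nu}=\prod_ls_l^{\nu_l}$. Throughout, $0^0=1$.

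Introduce an unknown $t\in\mathbb F_q$ and, for each $S\subseteq\{1,\ldots,N\}$ with $|S|\le2$, the following unknowns:

- elements $z_{S,p,\mathbf s}\in\mathbb F_q$, for $p\in\mathbb F_q$ and $\mathbf s\in\mathbb F_q^r$;
- polynomials $f_{S,\boldsymbol\nu}\in\mathbb F_q[X]$ of degree at most $D$, for $\boldsymbol\nu\in\{0,\ldots,2h-2\}^r$;
- elements $\mu_{S,j}\in\mathbb K$, for $0\le j\le2T-2$.

We impose the equations

$$f_{S,\boldsymbol\nu}(p)=\sum_{\mathbf s}z_{S,p,\mathbf s}\,\mathbf s^{\boldsymbol\nu}\qquad(p\in\mathbb F_q),\tag{5}$$

$$f_{S,\boldsymbol\nu}(\theta)=\mu_{S,\langle\boldsymbol\nu\rangle},\tag{6}$$

$$\mu_{S,qj}=(\mu_{S,j})^q\qquad(qj<T),\tag{7}$$

$$\mu_{S,j+1}=\sum_{i=1}^N\theta^{i-1}\mu_{S\cup\{i\},j}\qquad(|S|\le1,\ j<T-1),\tag{8}$$

$$\sum_{i\in C}\mu_{\{i\},j}=\mu_{\emptyset,j}\qquad(C\text{ a clause},\ j<T),\tag{9}$$

together with $\mu_{\emptyset,0}=t$. All of them, including (7), are linear over $\mathbb F_q$, and the system has polynomial size. Let $\mathcal C_q$ be the projection of its solution space onto the coordinates $(t,\mathbf z)$.

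**Lemma 3.** *If the instance is satisfiable, then $\mathcal C_q$ contains a vector $(1,\mathbf z)$ in which $\mathbf z$ is a 0/1-vector with at most $N^2q$ ones.*

*Proof.* Let $\boldsymbol\xi$ be a satisfying assignment, and put $\xi_S=\prod_{i\in S}\xi_i$ and $\zeta=\sum_i\xi_i\theta^{i-1}$. For $0\le l<r$, let $g_l\in\mathbb F_q[X]$ be the polynomial of degree less than $N$ with $g_l(\theta)=\zeta^{h^l}$. Take

$$\mu_{S,j}=\xi_S\,\zeta^j,\qquad f_{S,\boldsymbol\nu}=\xi_S\prod_lg_l^{\nu_l}.$$

Let $z_{S,p,\mathbf s}=\xi_S$ if $\mathbf s=(g_0(p),\ldots,g_{r-1}(p))$, and $z_{S,p,\mathbf s}=0$ otherwise. The degrees are at most $D$. All equations hold by substitution, where (8) uses $\xi_i\xi_S=\xi_{S\cup\{i\}}$. There are at most $N^2$ sets $S$, and each pair $(S,p)$ contributes at most a single one. □

For the converse we must recognise sums of few geometric sequences. A polynomial $\sum_lg_lY^l$ *annihilates* a sequence $(\mu_j)$ if $\sum_lg_l\mu_{j+l}=0$ for every $j\ge0$ for which the terms are defined. Let $\overline{\mathbb K}$ be an algebraic closure of $\mathbb K$.

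**Lemma 4.** *Let $\mu_0,\ldots,\mu_{T-1}\in\mathbb K$ be annihilated by a monic $g\in\mathbb K[Y]$ of degree $d\le T/q$, and suppose that $\mu_{qj}=\mu_j^q$ whenever $qj<T$. Then there is a function $\omega:\overline{\mathbb K}\to\mathbb F_q$, non-zero at no more than $d$ points, such that $\mu_j=\sum_a\omega(a)a^j$ for all $j<T$.*

*Proof.* If $d=0$, the sequence is zero, so let $d\ge1$. Extend the sequence to an infinite one annihilated by $g=\sum_lg_lY^l$. Every multiple of $g$ annihilates it as well, in particular $g^q=\sum_lg_l^qY^{ql}$. It follows that $\sum_lg_l^qY^l$ annihilates $(\mu_{qj})_j$. The same polynomial annihilates $(\mu_j^q)_j$. These two sequences agree for $j<d$, and hence $\mu_{qj}=\mu_j^q$ for all $j$.

Choose a power $Q\ge d$ of $q$ such that $\mathbb F_Q$ contains $\mathbb K$ and the roots of $g$. Iterating the last identity gives $\mu_{Qj}=\mu_j^Q=\mu_j$. Let $\tilde g=\prod_a(Y-a)$, the product being over the distinct roots of $g$. Then $g$ divides $\tilde g(Y)^Q=\tilde g(Y^Q)$, so $\tilde g$ annihilates $(\mu_{Qj})_j=(\mu_j)_j$. Since $\tilde g$ has simple roots, $\mu_j=\sum_a\omega(a)a^j$ for some coefficients $\omega(a)\in\overline{\mathbb K}$ indexed by these roots. Finally, for all $j$,

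$$0=\mu_j^q-\mu_{qj}=\sum_a\bigl(\omega(a)^q-\omega(a)\bigr)(a^q)^j.$$

The elements $a^q$ are distinct. By the invertibility of Vandermonde matrices, $\omega(a)^q=\omega(a)$, that is, $\omega(a)\in\mathbb F_q$. □

**Lemma 5.** *If $\mathcal C_q$ contains a vector $(t,\mathbf z)$ such that $t\ne0$ and $\mathbf z$ has at most $T/q$ non-zero entries, then the instance is satisfiable.*

*Proof.* Extend $(t,\mathbf z)$ to a solution of the system. Let $w_{S,p}$ be the number of $\mathbf s$ with $z_{S,p,\mathbf s}\ne0$, and let $w_S=\sum_pw_{S,p}$. Fix $S$ and consider the $T\times T$ matrix

$$G(X)=\bigl(f_{S,\boldsymbol\nu+\boldsymbol\nu'}(X)\bigr)_{\boldsymbol\nu,\boldsymbol\nu'\in\{0,\ldots,h-1\}^r}.$$

We claim that its rank $\rho$ over $\mathbb F_q(X)$ is at most $w_S$. By (5), $G(p)$ is a sum of $w_{S,p}$ matrices of rank one. Take a non-singular $\rho\times\rho$ submatrix of $G(X)$. After invertible row operations over $\mathbb F_q$, at least $\rho-w_{S,p}$ of its rows vanish at $p$. Its determinant therefore vanishes to at least this order at $p$. The determinant has degree at most $\rho D$, so summing over $p\in\mathbb F_q$ gives $q\rho-w_S\le\rho D$. As $q>D$, the claim follows.

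The map $\boldsymbol\nu\mapsto\langle\boldsymbol\nu\rangle$ is a bijection from $\{0,\ldots,h-1\}^r$ to $\{0,\ldots,T-1\}$. By (6), $G(\theta)$ is thus the Hankel matrix $(\mu_{S,j+j'})_{0\le j,j'<T}$, and its rank is at most $\rho\le w_S<T$. A dependence among its first $w_S+1$ columns gives a monic polynomial of degree at most $w_S$ which annihilates $\mu_{S,0},\ldots,\mu_{S,T-1}$. By (7) and Lemma 4,

$$\mu_{S,j}=\sum_a\omega_S(a)a^j\qquad(j<T),$$

where $\omega_S$ takes values in $\mathbb F_q$ and is non-zero at no more than $w_S$ points.

The supports of all the $\omega_S$ together have at most $T/q\le T-1$ points. Substitute these expressions into (8) and (9), for $0\le j\le T-2$. The invertibility of Vandermonde matrices shows that, for every $a$,

$$a\,\omega_S(a)=\sum_i\theta^{i-1}\omega_{S\cup\{i\}}(a)\quad(|S|\le1),\qquad\sum_{i\in C}\omega_{\{i\}}(a)=\omega_\emptyset(a).\tag{10}$$

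Since $\sum_a\omega_\emptyset(a)=t\ne0$, we can fix $a$ with $\omega_\emptyset(a)\ne0$. Let $\xi_i=\omega_{\{i\}}(a)/\omega_\emptyset(a)\in\mathbb F_q$. The first identity in (10), for $S=\emptyset$, says that $a=\sum_i\xi_i\theta^{i-1}$. Insert this into the same identity for $S=\{k\}$. As $1,\theta,\ldots,\theta^{N-1}$ is a basis over $\mathbb F_q$, we may compare the coefficients of $\theta^{k-1}$, which gives $\xi_k\,\omega_{\{k\}}(a)=\omega_{\{k\}}(a)$. Hence $\xi_k^2=\xi_k$, and $\boldsymbol\xi$ is a 0/1-vector.

By the second identity in (10), every clause has sum 1 modulo $q$. Since $q>3$, the assignment $\boldsymbol\xi$ is satisfying. □

A single prime is not enough, since a solution can always be scaled until $t$ vanishes modulo $q$. We therefore use $r$ primes at once.

*Proof (Proposition 4).* Let $q_1<\cdots<q_r$ be the first $r$ primes above $D$. By Bertrand's postulate, $q_r\le2^rD$, and their product exceeds $T$. Let $L_0$ be the lattice of integer vectors $(t,\mathbf z)=(t,\mathbf z^1,\ldots,\mathbf z^r)$ such that, for each $i$, the reduction of $(t,\mathbf z^i)$ modulo $q_i$ lies in $\mathcal C_{q_i}$. It has full rank, say $n$, and a basis can be computed in polynomial time. Put $W=N^2(q_1+\cdots+q_r)$ and

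$$L=\{(Wt-\mathbf 1^T\mathbf z,\ \mathbf z)\mid(t,\mathbf z)\in L_0\}.$$

If the instance is satisfiable, then Lemma 3 gives $\sigma(L)\le W$.

Conversely, suppose that $L$ contains a non-zero $\mathbf y\ge\mathbf 0$ with $\|\mathbf y\|_1\le T/q_r$, arising from $(t,\mathbf z)$. Then $\|\mathbf y\|_1=Wt$, so $1\le t\le T$, and some $q_i$ does not divide $t$. The vector $\mathbf z^i$ has at most $T/q_i$ non-zero entries, so the instance is satisfiable by Lemma 5.

Now apply Lemma 2 to $L$. The resulting cyclic program has $n$ variables. It satisfies $\tau\cdot\mathrm{Opt}\le2W$ if the instance is satisfiable, and $\tau\cdot\mathrm{Opt}>T/(2q_r)$ otherwise. With constants depending only on $r$, we have $q_i=\Theta(N^{r+1})$, and therefore

$$n=\Theta\bigl(N^{r^2+2r+3}\bigr),\qquad\frac{T}{4Wq_r}=\Theta\bigl(N^{r^2-2r-4}\bigr).$$

Choose $r$ so that $r^2-2r-4>(1-\varepsilon)(r^2+2r+3)$. The gap then exceeds $n^{1-\varepsilon}$ once $N$ is large, which we can arrange by adding unused variables. □

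The same threshold applies to a basic problem about rational points. The *least denominator* of a non-empty rational polytope $P\subseteq\mathbb R^d$ is the least integer $t\ge1$ for which $tP$ contains an integer point.

**Corollary 2.** *For polytopes given by inequalities, the least denominator can be approximated within $2^{O(d\log\log d/\log d)}$ in polynomial time. For every $\varepsilon>0$, approximating it within $d^{1-\varepsilon}$ is* **NP**-*hard, even for simplices. Unless* **NP** = **coNP**, *this fails for some ratio $d\log^{O(1)}d$.*

*Proof.* Translate $P$ into the non-negative orthant by an integer vector. The conditions $t\ge1$ and $\mathbf x\in tP$ form a linear system whose right-hand side is non-negative and non-zero, so Section 2 applies.

For hardness, take $L$ as in the preceding proof. All coordinate sums in $L$ are multiples of $W$. If none equals $W$, the instance is unsatisfiable. Otherwise, compute a basis of $L$ in which $\mathbf u_0$ has coordinate sum $W$ and $\mathbf u_1,\ldots,\mathbf u_{n-1}$ have coordinate sum zero. The simplex $\{\mathbf x\in\mathbb R^{n-1}\mid\mathbf u_0+\sum_ix_i\mathbf u_i\ge\mathbf 0\}$ has least denominator $\sigma(L)/W$. □

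## 4 Discussion and Future Work

Propositions 1 and 3 show that a polynomial ratio in $n$ is attainable for all three of (IP), cyclic programs and the shortest vector problem, or for none of them. Proposition 2 does not provide an algorithm with ratio $n\log^{O(1)}n$. It shows that, if **NP** ≠ **coNP**, such an algorithm cannot be excluded by an **NP**-hardness proof.

Two quantitative gaps remain. We do not know the status of ratios such as $n/\log n$, which lie between Propositions 2 and 4. Also, the passage from general programs to cyclic ones through lattices costs a factor $O(n^{5/2})$, and a direct reduction might lose less.

Finally, the coefficients produced by Lemma 2 are exponentially large, so our lower bounds are consistent with the ratio $\|A\|_\infty$ of [11]. It would be interesting to determine the best ratio as a joint function of $n$ and $\|A\|_\infty$. A first case is whether $n^{1-\varepsilon}$ remains **NP**-hard for two variables per inequality when the coefficients are bounded by a polynomial in $n$.

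## References

1. L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica*, 6(1):1–13, 1986.
2. E. R. Berlekamp. *Algebraic Coding Theory*. McGraw-Hill, 1968.
3. D. Dadush, F. Eisenbrand, and T. Rothvoss. From approximate to exact integer programming. arXiv:2211.03859, 2022.
4. I. Dinur. Approximating SVP$_\infty$ to within almost-polynomial factors is NP-hard. *Theoretical Computer Science*, 285(1):55–71, 2002.
5. F. Eisenbrand and T. Rothvoß. New hardness results for Diophantine approximation. In *Proceedings of APPROX-2009*, pages 98–110, 2009.
6. N. Gama and P. Q. Nguyen. Finding short lattice vectors within Mordell's inequality. In *Proceedings of STOC-2008*, pages 207–216, 2008.
7. J.-L. Goffin. Variable metric relaxation methods, part II: The ellipsoid method. *Mathematical Programming*, 30:147–162, 1984.
8. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
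9. V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56(4), 2009.
10. D. S. Hochbaum, N. Megiddo, J. Naor, and A. Tamir. Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. *Mathematical Programming*, 62:69–83, 1993.
11. P. Jonsson and J. Thapper. Approximating integer programs with positive right-hand sides. *Information Processing Letters*, 110(10):351–355, 2010.
12. J. C. Lagarias. The computational complexity of simultaneous Diophantine approximation problems. *SIAM Journal on Computing*, 14(1):196–209, 1985.
13. J. C. Lagarias, H. W. Lenstra, Jr., and C. P. Schnorr. Korkin–Zolotarev bases and successive minima of a lattice and its reciprocal lattice. *Combinatorica*, 10(4):333–348, 1990.
14. H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Mathematics of Operations Research*, 8(4):538–548, 1983.
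15. D. E. Martin. Reductions between short vector problems and simultaneous approximation. arXiv:2003.12173, 2020.
16. D. Micciancio and P. Voulgaris. A deterministic single exponential time algorithm for most lattice problems based on Voronoi cell computations. *SIAM Journal on Computing*, 42(3):1364–1391, 2013.
17. OpenAI. Manuscript on polynomial-factor hardness of the closest vector problem, 2026. Cited from memory.
18. F. Parvaresh and A. Vardy. Correcting errors beyond the Guruswami–Sudan radius in polynomial time. In *Proceedings of FOCS-2005*, pages 285–294, 2005.
19. A. Paz and C. P. Schnorr. Approximating integer lattices by lattices with cyclic factor groups. In *Proceedings of ICALP-1987*, pages 386–393, 1987.
20. D. Pritchard. Approximability of sparse integer programs. In *Proceedings of ESA-2009*, pages 83–94, 2009.
21. V. Reis and T. Rothvoss. The subspace flatness conjecture and faster integer programming. In *Proceedings of FOCS-2023*, 2023.
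22. T. J. Schaefer. The complexity of satisfiability problems. In *Proceedings of STOC-1978*, pages 216–226, 1978.
23. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
24. N. J. A. Sloane, V. A. Vaishampayan, and S. I. R. Costa. A note on projecting the cubic lattice. *Discrete & Computational Geometry*, 46:472–478, 2011.
25. Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more. arXiv:2612.12869, 2026.
26. V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation*, 54:435–447, 1990.
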